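# A BFGS Method with Null Steps and Polynomial Complexity for Convex Nondifferentiable Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable metric method with null steps and aggregation is described whose matrix is changed only by the BFGS formula, without scaling, correction or resetting. Each update uses a secant pair from the line search, or a convex combination of two such pairs on one ray. For every convex function of $N$ variables with a bounded level set, the method converges linearly, at a rate depending only on $N$. The number of evaluations is polynomial in $N$ and in the logarithms of the inverse accuracy and of a condition number of the initial data. For weakly convex functions with a known modulus, approximately stationary points are found with an explicit complexity bound.

**Key Words.** Nonsmooth minimization, variable metric methods, BFGS update, null steps, linear convergence, polynomial complexity.

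## 1. Introduction

We consider the unconstrained minimization of $f:\mathbb R^N\to\mathbb R$. At any point $y$, an oracle supplies $f(y)$ and one Clarke subgradient $g(y)$, over whose choice we have no control. We suppose that a number $\gamma\ge0$ is known for which $f+(\gamma/2)|\cdot|^2$ is convex. The main case is $\gamma=0$. Real arithmetic is assumed exact.

Standard variable metric (VM) methods often work well on nonsmooth problems, and their observed convergence is linear (Refs. 1–2). Vlček and Lukšan (Refs. 3–4) made such methods globally convergent by adding null steps and an aggregate subgradient. Their premise is that the matrix stores the information which bundle methods obtain from a quadratic program. Their proof does not establish this. It keeps the matrix uniformly positive definite by a correction $\varrho I$, it would apply equally to a constant matrix, and it gives no rate.

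Later work has left open whether the standard update can guarantee a good rate. The framework of Ref. 5 damps the update and proves global convergence. The method of Ref. 6 finds descent directions by aggregation in the BFGS metric, and Ref. 7 studies BFGS updates as a rescaling device in special cases. For the plain BFGS method on convex nonsmooth functions, Ref. 8 contains both convergence theorems and counterexamples, and Ref. 9 shows that its linear convergence can be arbitrarily slow. Global rates such as those of Ref. 10 need smoothness and strong convexity. We know of no polynomial bound, valid for all convex functions, for a method that builds its metric by BFGS updates from secant information.

We prove such a bound. Let $f$ be convex with a bounded level set and minimum value $f^*$. After $k$ iterations, each containing at most one BFGS update, the method of Section 2 satisfies

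$$f(x)-f^*\le\chi^{1/6}\Delta\,\exp\Big(-\frac{k}{112N(13+2\ln N)}\Big).\tag{1}$$

Here $\Delta$ is the initial gap and $\chi$ is a condition number of the initial data; both are defined below. The bound is affine invariant. It involves no Lipschitz constant, growth condition or smoothness.

An iteration may contain many null steps. Put

$$\Lambda=\ln(2N),\qquad K=\ln(\chi\Delta/\eta),\qquad 0<\eta\le\Delta .$$

The total cost of accuracy $\eta$ depends on how the aggregation is started:

| Starting vectors | Evaluations | Result |
|---|---|---|
| Axes of the metric | $O(N^4\Lambda^6K)$ | Theorem 3.1 |
| One random vector and its negative | $O(N^3\Lambda^6K)$ expected | Theorem 4.1 |
| The current subgradient, as in Ref. 4 | $O(N^3\Lambda^6K^2)$ | Theorem 4.2 |

In the last row, a bound on the diameter of the level set must be known, and $\chi$ must also bound a Lipschitz constant. Theorem 3.2 treats $\gamma>0$.

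These results concern the BFGS update, and not the plain BFGS method of Ref. 2: the directions and stepsizes differ, and no update is made in a null step. The evaluation counts exceed those of the ellipsoid method and of optimal cutting plane methods (Refs. 11–13). Our nonconvex class is also narrower than the semismooth class of Ref. 4.

Several ingredients are borrowed. Finding a long direction by repeated projections and then rescaling is the idea of the rescaled perceptron algorithms of Refs. 14–15. Enlarging an inscribed body by means of a distant point goes back to Lenstra (Ref. 16). The level is lowered as in the method of centers (Ref. 17). Choosing the length of a secant pair separately from the step is used in Ref. 18.

The new tool is a potential that compares the BFGS matrix with a convex body instead of a Hessian. It replaces the trace and determinant function of Byrd and Nocedal (Ref. 19), and it increases both when the matrix is too large and when it is too small.

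Section 2 derives the method, and Section 3 contains the convergence theory. Section 4 treats implementation and the two alternative starting rules. Section 5 gives examples.

## 2. Derivation of the Method

The method keeps a basic point $x$, a level $\ell>f(x)$, and a positive definite matrix $H=B^{-1}$. We write $|v|_H=(v^THv)^{1/2}$, similarly $|d|_B$, and

$$\epsilon=\ell-f(x),\qquad g=g(x),\qquad \psi(m)=f(x+m)+\gamma|m|^2,\qquad \psi'(m)=g(x+m)+2\gamma m .$$

These quantities are refreshed whenever $x$ or $\ell$ changes. The function $\psi$ is convex and $\psi'(m)\in\partial\psi(m)$.

We assume throughout that $\mathcal L=\{y:f(y)\le\ell_1\}$ is bounded, where $\ell_1$ is the initial level. Then $\psi$ is coercive. We put $f^*=\min f$ and $\Delta=\ell_1-f^*$. Stationarity is measured by

$$v(x)=f(x)-\min\psi ,$$

which equals $f(x)-f^*$ when $\gamma=0$.

In the absence of a Hessian, the object to be approximated is the symmetric convex body

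$$M=M(x,\ell)=\{m:\psi(m)\le\ell,\ \psi(-m)\le\ell\}.$$

For $\gamma=0$, this is the Macbeath region of the level set at $x$, translated to the origin. The BFGS update

$$B_+=\bar B+uu^T/s^Tu,\qquad \bar B=B-Bss^TB/s^TBs,\tag{2}$$

suits this purpose. The passage to $\bar B$ removes all restriction along $s$. The last term adds a restriction that is valid for $M$, provided $s^Tu$ is comparable with $\epsilon$.

We therefore update when a step is very short or very long in the current metric, or when it gives descent. After a long step, $x$ is moved slightly toward the distant point, so that the direction becomes long on both sides. In the remaining case, the aggregate vector contracts by a fixed factor.

The constants of the method are

$$\theta=\frac1{13+2\ln N},\qquad \beta=\frac{100}{\theta},\qquad \delta=\frac1{N\beta},\qquad \rho_0=8N\beta^{3/2}.$$

They satisfy $\theta\le1/13$ and $\delta\le1/1300$. Moreover,

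$$\theta\ln\rho_0\le1,\tag{3}$$

because $\ln\rho_0\le\ln8000+1.5\ln13+(16/13)\ln N$.

A *move along* $z$ is the following operation.

- If $\psi(z)\le f(x)-2\epsilon$, replace $x$ by $x+z/2$ (a descent move).
- Otherwise, if $\psi(z)\le\ell$, replace $x$ by $x+2\delta z$ (a centering move).
- Otherwise, no move is made.

By convexity, the new tolerance $\epsilon'$ is at least $2\epsilon$ after a descent move and at least $(1-2\delta)\epsilon$ after a centering move. In particular, $f(x)<\ell$ is preserved.

**Algorithm 2.1.**

*Step 0. Initiation.* Choose $x=x_1$, $\ell=\ell_1>f(x_1)$, and a positive definite $B=B_1$.

*Step 1. Quasi-Newton Direction.* If $|g|_H>36\sqrt\epsilon$, set $d=-Hg$ and go to Step 5. Otherwise, factorize $B=\sum_{i=1}^Nb_ib_i^T$ and form the list of starting vectors $\pm b_1,\dots,\pm b_N$.

*Step 2. Start of Aggregation.* If the list is empty, go to Step 7. Otherwise, remove one vector from it and call it $\tilde g$.

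*Step 3. Trial Step.* If $|\tilde g|_H<1/\sqrt N$, go to Step 2. Set $d=-H\tilde g$. Call the line search procedure with $a=0$, and denote its output $u$ by $c$.

- (a) If $\psi(td)\le f(x)-2\epsilon$ or $\rho\ge\rho_0$, move along $td$. Replace $d$ by $-d$ if $g^Td>0$ at the new point, and go to Step 5.
- (b) Otherwise, if $|c-g|_H>84\sqrt\epsilon$, set $d=H(c-g)$ and go to Step 5.

*Step 4. Null Step.* Replace $\tilde g$ by $\tilde g+(c^Td/|c|_H^2)\,c$ and go to Step 3.

*Step 5. BFGS Update.* Call the line search procedure with $a=g$. Replace $B$ by the matrix $B_+$ in (2).

*Step 6. Move.* Move along $td$ and go to Step 1.

*Step 7. Level Reduction.* Replace $\ell$ by $\ell-\epsilon/2$ and go to Step 1.

An *iteration* is one passage from Step 1 back to Step 1. It contains either one update or one level reduction. The level never increases, although a centering move may increase $f(x)$ slightly. Step 4 is the aggregation of two vectors: it minimizes the $H$-norm of $\tilde g+\lambda c$ over $\lambda\ge0$.

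**Line Search Procedure.**

*Data.* A direction $d\ne0$ and a vector $a$. Put $\varphi(t)=t(\psi'(td)-a)^Td$.

*Step (i).* Starting from $t=\sqrt\epsilon/|d|_B$, double or halve $t$ until $\varphi(t)\le\epsilon<\varphi(2t)$.

*Step (ii).* Put $u_1=\psi'(td)-a$ and $u_2=\psi'(2td)-a$. Take the least $\lambda\in[0,1]$ for which

$$(s,u)=(1-\lambda)(td,u_1)+\lambda(2td,u_2)$$

satisfies $s^Tu\ge\epsilon/4$. Return $t$, $s$, $u$ and $\rho=t|d|_B/\sqrt\epsilon$.

The procedure uses at most $2+|\log_2\rho|$ evaluations. For $a=g$, the two pairs in Step (ii) are ordinary secant pairs of $\psi$, and hence of $f$ when $\gamma=0$.

**Lemma 2.1.** *The procedure terminates if $a^Td\le0$. Whenever it terminates,*

$$\epsilon/4\le s^Tu\le\epsilon,\qquad \epsilon/8\le t\,u^Td\le\epsilon,\qquad \psi(td)\le\ell+t\,a^Td .\tag{4}$$

*Moreover, with $D=\max[0,\,f(x)+ta^Td-\psi(td)]$,*

$$\psi(m)\ge f(x)+(a+u)^Tm-2\epsilon-2D\qquad\text{for all }m.\tag{5}$$

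*If $a=g$, then $|u^Tm|\le4\epsilon$ for all $m\in M$.*

**Proof.** Let $\phi(m)=\psi(m)-f(x)-a^Tm$. This function is convex and $\phi(0)=0$, so

$$\varphi(t)\ge\phi(td).\tag{6}$$

If $a^Td\le0$, coercivity gives $\varphi(t)\to\infty$ as $t\to\infty$. Local boundedness of subgradients gives $\varphi(t)\to0$ as $t\to0$. Hence Step (i) terminates.

The product $s^Tu$ is continuous in $\lambda$ and passes from $\varphi(t)\le\epsilon$ to $\varphi(2t)>\epsilon$. This proves the first part of (4). The second part follows from $s=(1+\lambda)td$, and the third from (6).

Put $\sigma_i=tu_i^Td$. We have $\sigma_1\ge\phi(td)\ge-D$ and $\phi(2td)\ge\sigma_1-D$. The subgradient inequalities at $td$ and $2td$ therefore give

$$\phi(m)\ge u_1^Tm-D-\sigma_1,\qquad \phi(m)\ge u_2^Tm-D+\sigma_1-2\sigma_2 .$$

Their combination with weights $1-\lambda$ and $\lambda$ is

$$\phi(m)\ge u^Tm-D-2tu^Td+\sigma_1 ,$$

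which implies (5).

If $a=g$, then $D=0$. For $m\in M$ we have $-g^Tm\le\psi(-m)-f(x)\le\epsilon$, so (5) gives $u^Tm\le4\epsilon$. The set $M$ is symmetric. ∎

By (4), all matrices $B$ are positive definite.

**Lemma 2.2.** *Every line search in Algorithm 2.1 terminates. In a null step,*

$$\psi(m)\ge f(x)-6\epsilon+c^Tm\qquad\text{for all }m,\tag{7}$$

*we have $1/960\le\rho<\rho_0$, and $|\tilde g|_H^2$ is multiplied by at most $1-(960\rho_0)^{-2}$. Every iteration with an update is of at least one of the following types:*

- *(I) No move is made at Step 3, and $\rho\le1/12$ at Step 5.*
- *(II) A move is made at Step 6, and the iteration contains a descent move or a move following a search with $\rho\ge\rho_0$.*

**Proof.** The search at Step 3 terminates by Lemma 2.1. If case (a) does not apply, then $D<2\epsilon$, and (5) gives (7).

In a null step, $|c|_H\le(36+84)\sqrt\epsilon$. By (4),

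$$1\ge\frac{c^Td}{|c|_H|\tilde g|_H}\ge\frac{\epsilon/8}{120\sqrt\epsilon\cdot\rho\sqrt\epsilon}=\frac1{960\rho}.$$

Step 4 multiplies $|\tilde g|_H^2$ by one minus the square of this ratio. This proves the assertions on null steps.

Step 5 can be entered in three ways.

*From Step 1.* Here $g^Td<0$. The search terminates, and a move is made at Step 6 by (4). If $t|g|_H^2\ge3\epsilon$, it is a descent move, again by (4). Otherwise,

$$\rho=t|g|_H/\sqrt\epsilon<3\sqrt\epsilon/|g|_H<1/12 .$$

*From Step 3(a).* By (4), a move has been made at Step 3. Since now $g^Td\le0$, the search terminates and a move is made at Step 6. The iteration is of type (II).

*From Step 3(b).* By (6) and (7), $\varphi(t)\ge t|c-g|_H^2-6\epsilon$. Hence the search terminates, with

$$\rho\le7\sqrt\epsilon/|c-g|_H<1/12 .\tag{8}$$

∎

**Lemma 2.3.** *Whenever Step 7 is reached, $v(x)<6\epsilon$.*

**Proof.** Suppose that $v(x)\ge6\epsilon$, and let $m^*\ne0$ minimize $\psi$. By (7), $c^Tm^*\le0$ in every null step. Thus

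$$-\tilde g^Tm^*\ \text{ does not decrease during aggregation.}\tag{9}$$

Since $\sum_i(b_i^Tm^*)^2=|m^*|_B^2$, some starting vector satisfies $-\tilde g^Tm^*\ge|m^*|_B/\sqrt N$. By (9) and the Cauchy inequality, all aggregates obtained from it have $|\tilde g|_H\ge1/\sqrt N$. The list therefore cannot be exhausted. ∎

## 3. Global Convergence of the Method

We first show that a move preserves most of $M$ and adds a segment to it (Lemma 3.1). The first term of the BFGS formula turns this segment into an increase of a Gaussian integral (Lemma 3.2). Consequently, every update increases a bounded potential (Lemma 3.3), and only level reductions decrease it. Lemma 3.4 converts this fact into counts of iterations and evaluations, from which the theorems follow.

For a positive semidefinite matrix $Q$, define

$$I(x,\ell,Q)=\int_{M(x,\ell)}\exp\Big(-\frac{m^TQm}{2\beta\epsilon}\Big)dm,\qquad P(x,\ell,Q)=\ln I(x,\ell,Q)+4N\ln\epsilon .$$

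The integral is positive and finite, since $M$ is a neighborhood of zero and $x+M\subset\mathcal L$. The potential is

$$\Theta=P(x,\ell,B)+(\theta/2)\ln\det B .$$

With a move we associate the number $\mu=1/3$ if it is a descent move, and $\mu=1-9\delta$ if it is a centering move.

**Lemma 3.1.** *If a move along $z$ leads from $x$ to $x'$, then*

$$S=\mu M(x,\ell)+[-\delta z,\delta z]\subset M(x',\ell).$$

**Proof.** Write $x'=x+\alpha z$, where $\alpha=1/2$ or $\alpha=2\delta$. Let $m'=\mu m+\lambda z$, with $m\in M(x,\ell)$ and $|\lambda|\le\delta$. Put $b=\alpha+\lambda$. Then $b\ge|\lambda|$ and $\mu+b\le1$.

The function $\psi-(\gamma/2)|\cdot|^2$ is convex, and $\psi\le\ell$ at $0$, $m$ and $z$. Evaluating this convex function at $\mu m+bz$, we obtain

$$f(x'+m')+\gamma|m'|^2\le\ell-(\gamma/2)q,$$

where

$$\begin{aligned}q&=\mu|m|^2+b|z|^2+|\mu m+bz|^2-2|m'|^2\\&=\mu(1-\mu)|m|^2+2\mu(\alpha-\lambda)m^Tz+(b+b^2-2\lambda^2)|z|^2 .\end{aligned}$$

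The last coefficient is at least $\alpha-\delta-\delta^2$. Hence $q\ge0$ provided that

$$\mu(\alpha+\delta)^2\le(1-\mu)(\alpha-\delta-\delta^2).$$

For a centering move, this reads $1-9\delta\le1-\delta$. For a descent move, it reads $(1/2+\delta)^2\le1-2\delta-2\delta^2$. Both hold. Since $S$ is symmetric, the inclusion follows. ∎

To a move we also assign the number $A=N\ln\mu+4N\ln(\epsilon'/\epsilon)$. The bounds on $\epsilon'$ give

$$A\ge N\ln(16/3)>1.67\quad\text{(descent)},\qquad A\ge-18N\delta=-0.18\,\theta\quad\text{(centering)}.\tag{10}$$

**Lemma 3.2.** *Consider a move along $z$, and let $\rho=|z|_B/\sqrt\epsilon$ and $\bar B=B-Bzz^TB/z^TBz$. Put*

$$I_S(Q)=\int_S\exp\Big(-\frac{m^TQm}{2\beta\epsilon'}\Big)dm .$$

*Then*

$$I_S(Q)\ge\mu^NI(x,\ell,Q)\quad\text{for all }Q\succeq0,\qquad I_S(\bar B)\ge\mu^N(4\rho/\rho_0)\,I(x,\ell,B).\tag{11}$$

**Proof.** The first inequality follows from $S\supset\mu M$ and $\epsilon'\ge\mu^2\epsilon$.

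For the second, write $m=y+rz$ with $y^TBz=0$, and normalize the measure on this hyperplane so that $dm=dy\,dr$. Then

$$m^T\bar Bm=y^TBy,\qquad m^TBm=y^TBy+r^2\rho^2\epsilon .$$

Let $Y$ be the projection of $M$ onto the hyperplane along $z$, and let

$$E=\int_Y\exp\big(-y^TBy/(2\beta\epsilon)\big)\,dy .$$

Integration over all real $r$ gives $I(x,\ell,B)\le E\sqrt{2\pi\beta}/\rho$.

The set $S$ projects onto $\mu Y$, and each of its fibers contains an interval of $r$-length $2\delta$. Hence $I_S(\bar B)\ge2\delta\mu^{N-1}E$. It remains to note that $2\delta/\sqrt{2\pi\beta}\ge4/\rho_0$. ∎

**Lemma 3.3.** *An iteration with an update increases $\Theta$ by an amount $G\ge\theta/2$. A level reduction decreases $\Theta$ by at most $3.5N$.*

**Proof.** Let $\rho$ be the value returned at Step 5. Let $\bar\rho$ be the largest such value among the searches of the iteration that are followed by a move, with $\bar\rho=0$ if there is no move. Let $A_1$ and $A_2$ be the numbers assigned to the moves at Steps 3 and 6, taken as zero for an absent move. Write $\ln^+r=\ln\max[1,r]$. We claim that

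$$G\ge A_1+A_2+\ln^+(4\bar\rho/\rho_0)-\theta\ln(4\rho)-0.32\,\theta .\tag{12}$$

Denote by $P_0$, $P_1$, $P_2$ the functions $P(x,\ell,\cdot)$ at the start of the iteration, at Step 5, and after Step 6. Both moves are parallel to $s$, so they define the same matrix $\bar B\preceq B$. Lemmas 3.1 and 3.2 give

$$P_1(B)\ge P_0(B)+A_1,\qquad P_1(\bar B)\ge P_0(B)+A_1+\ln^+(4\rho_1/\rho_0),\tag{13}$$

where $\rho_1$ belongs to the move at Step 3, and $\rho_1=0$ if there is none.

Now let $\epsilon$ and $M$ refer to Step 5, and suppose that a move is made at Step 6. By Lemma 2.1, $|u^Tm|\le(4\mu+\delta)\epsilon$ on its set $S$. Since $(4\mu+\delta)^2\le16(1-2\delta)$, we obtain

$$\frac{(u^Tm)^2}{2\beta\epsilon'\,s^Tu}\le\frac{32}{\beta}=0.32\,\theta\qquad\text{on }S .$$

Thus $I_S(B_+)\ge e^{-0.32\theta}I_S(\bar B)$, and (11) yields

$$P_2(B_+)\ge A_2-0.32\,\theta+\max\big[P_1(\bar B),\ P_1(B)+\ln(4\rho/\rho_0)\big].\tag{14}$$

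If no move is made at Step 6, the same estimate on $M$ gives $P_2(B_+)\ge P_1(\bar B)-0.32\,\theta$.

Finally, the determinant formula for the BFGS update gives

$$\det B_+/\det B=s^Tu/s^TBs\ge1/(16\rho^2).$$

Together with (13) and (14), this proves (12).

For an iteration of type (I), relations (10) and (12) give

$$G\ge\theta(\ln3-0.5)>\theta/2 .$$

For type (II), we have $\rho\le\bar\rho$. Using (3), we obtain

$$G\ge A_1+A_2+(1-\theta)\ln^+(4\bar\rho/\rho_0)-1-0.32\,\theta .$$

If there is a descent move, the right-hand side is at least $0.67-0.5\,\theta$. If $\bar\rho\ge\rho_0$, it is at least $(12/13)\ln4-1-0.68\,\theta>0.22$. Both numbers exceed $\theta/2$.

After a level reduction, the new body contains $M/2$, by convexity of $\psi$, and $\epsilon$ is halved. Hence $I$ is multiplied by at least $2^{-N}$, and $\Theta$ decreases by at most $5N\ln2<3.5N$. ∎

The initial data enter through one number. Put $\epsilon_1=\ell_1-f(x_1)$, and let $\chi\ge2$ be such that

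$$\{m:|m|_{B_1}\le\sqrt{\epsilon_1}/\chi\}\subset M(x_1,\ell_1),\qquad \mathcal L\subset\{y:|y-x_1|_{B_1}\le\chi\sqrt{\epsilon_1}\},\qquad \Delta\le\chi\epsilon_1 .\tag{15}$$

Such a number always exists. The method does not use it.

**Lemma 3.4.** *Suppose that the first $k$ iterations contain $J$ level reductions and $n$ null steps. Then*

$$\theta k\le18N\ln\chi+8NJ,\tag{16}$$

*and they use $O\big(\Lambda(n+k+N\ln\chi+NJ)\big)$ evaluations.*

**Proof.** The integral $I(x,\ell,B)$ is at most $\operatorname{vol}\mathcal L$, and also at most $(2\pi\beta\epsilon)^{N/2}(\det B)^{-1/2}$. Take the geometric mean of these bounds with weights $1-\theta$ and $\theta$. Since $\epsilon\le\Delta$, we get

$$\Theta\le\bar\Theta=(1-\theta)\ln\operatorname{vol}\mathcal L+(\theta N/2)\ln(2\pi\beta\Delta)+4N\ln\Delta .$$

Let $V$ be the volume of $\{m:|m|_{B_1}\le\sqrt{\epsilon_1}\}$. Then $V\ge(\epsilon_1/N)^{N/2}(\det B_1)^{-1/2}$. By (15),

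$$\operatorname{vol}\mathcal L\le\chi^NV,\qquad I(x_1,\ell_1,B_1)\ge e^{-1}\chi^{-N}V .$$

Using also (3) and $2\pi\beta N\le\rho_0$, we find that the initial potential $\Theta_1$ satisfies

$$\bar\Theta-\Theta_1\le1+6N\ln\chi+(\theta N/2)\ln(2\pi\beta N)\le9N\ln\chi .$$

Lemma 3.3 now gives

$$(k-J)\theta/2\le\sum G\le9N\ln\chi+3.5NJ,\tag{17}$$

which implies (16).

By Lemma 2.2, a null step costs $O(\Lambda)$ evaluations. An iteration with an update contains at most two other searches, and we use the notation of (12) for them. Since $\rho\le\max[1,\bar\rho]$, relations (3), (10) and (12) give

$$\ln^+\bar\rho=O(\Lambda+G),\qquad \ln^+(1/\rho)=O(1+G/\theta).$$

Let $\rho'$ belong to the search at Step 3 that led to Step 5, if there is one. Clearly $\rho'\le\max[\rho_0,\bar\rho]$. A lower bound is obtained as follows.

- If that search gave descent, then $2\epsilon\le-tg^Td\le36\rho'\epsilon$, so $\rho'\ge1/18$.
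- If it ended in case (a) without descent, then $\rho'\ge\rho_0$.
- In case (b), relations (4) and (8) give $\sqrt\epsilon/(8\rho')\le|c|_H\le2|c-g|_H\le14\sqrt\epsilon/\rho$, so $\rho'\ge\rho/112$.

The two searches and the moves therefore cost $O(\Lambda(1+G))$ evaluations. Summation using (17) completes the proof. ∎

Since $|b_i|_H=1$, Lemma 2.2 shows that each starting vector gives rise to $O(\rho_0^2\Lambda)=O(N^2\Lambda^4)$ null steps. In particular, every iteration is finite.

**Theorem 3.1.** *Let $f$ be convex, let $\mathcal L$ be bounded, and take $\gamma=0$. For any subgradients supplied by the oracle, Algorithm 2.1 satisfies (1) after $k$ iterations. It reaches $\ell-f^*\le\eta$, and hence $f(x)-f^*\le\eta$, within $O(N\Lambda K)$ iterations and $O(N^4\Lambda^6K)$ evaluations. The constants in these bounds are absolute.*

**Proof.** At a level reduction, Lemma 2.3 gives $\ell-f^*<7\epsilon$. The reduction thus multiplies $\ell-f^*$ by at most $13/14$. After $J$ reductions,

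$$f(x)-f^*\le\ell-f^*\le\Delta e^{-J/14}.$$

By (16), $J\ge(\theta k-18N\ln\chi)/(8N)$. Since $18/112<1/6$, this proves (1).

Accuracy $\eta$ is reached after at most $\lceil14\ln(\Delta/\eta)\rceil=O(K)$ reductions, and hence after $O(N\Lambda K)$ iterations. Each iteration has at most $2N$ starting vectors, and therefore $O(N^3\Lambda^4)$ null steps. Apply Lemma 3.4. ∎

**Theorem 3.2.** *Let $f+(\gamma/2)|\cdot|^2$ be convex, and let $\mathcal L$ be bounded. Algorithm 2.1 makes infinitely many level reductions. Denote the corresponding basic points by $\bar x_1,\bar x_2,\dots$.*

- *(a) We have $\sum_jv(\bar x_j)\le12\Delta$, and every cluster point of $\{\bar x_j\}$ is stationary for $f$.*
- *(b) A reduction with $v(x)<6\epsilon\le\eta$ occurs within $O\big(N\Lambda(\ln\chi+\Delta/\eta)\big)$ iterations and $O\big(N^4\Lambda^6(\ln\chi+\Delta/\eta)\big)$ evaluations.*
- *(c) Let $\bar\ell$ be the limit of the levels. If $f(\bar x_j)-\bar\ell\le C\,v(\bar x_j)$ for some $C>0$ and all large $j$, then the levels converge to $\bar\ell$ R-linearly in the number of evaluations.*

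**Proof.** There are infinitely many reductions by (16). Their tolerances $\bar\epsilon_j$ satisfy $\sum_j\bar\epsilon_j/2\le\Delta$, so Lemma 2.3 gives the inequality in (a). The function $v$ is a supremum of continuous functions, and hence lower semicontinuous. It therefore vanishes at every cluster point of $\{\bar x_j\}$. At such a point, zero minimizes $\psi$, which means that $0\in\partial f(x)$.

One of the first $\lfloor12\Delta/\eta\rfloor+1$ reductions has $6\bar\epsilon_j\le\eta$. Lemma 3.4 then gives (b).

Under the hypothesis of (c), $\ell-\bar\ell\le(1+6C)\bar\epsilon_j$ at every late reduction. Each of them multiplies $\ell-\bar\ell$ by at most $1-1/(2+12C)$. By Lemma 3.4, the first $J$ reductions require $O(J)$ evaluations, for fixed $N$ and $\chi$. ∎

**Remark 3.1.** The test $6\epsilon\le\eta$ at Step 7 is a rigorous stopping criterion. For $\gamma=0$, it certifies $f(x)-f^*<\eta$ without a diameter or a Lipschitz constant. For $\gamma>0$, let $m^*$ minimize $\psi$. Strong convexity gives $\gamma|m^*|^2\le2v(x)$, and $-2\gamma m^*\in\partial f(x+m^*)$. The test then certifies that a point within distance $\sqrt{2\eta/\gamma}$ of $x$ has a subgradient of norm at most $\sqrt{8\gamma\eta}$.

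## 4. Implementation

The method stores $O(N^2)$ numbers and no bundle. A null step or an update needs $O(N^2)$ arithmetic operations, in addition to $O(N)$ per evaluation. The vectors $b_i$ can be taken from a Cholesky factorization, at a cost of $O(N^3)$ per iteration.

Lemmas 2.2, 3.3 and 3.4 depend neither on the starting vectors nor on the test for discarding an aggregate at the beginning of Step 3. This permits two variants.

**Random start.** At Step 1, draw $\zeta$ uniformly from the unit sphere, independently of the past. Use the list $\pm b$, where $b=\sum_i\zeta_ib_i$. At Step 3, discard the aggregate when

$$|\tilde g|_H<\omega=\theta/(16N^{3/2}).$$

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, the method with random start reaches $\ell-f^*\le\eta$ after an expected number of $O(N\Lambda K)$ iterations and $O(N^3\Lambda^6K)$ evaluations.*

**Proof.** Call a level reduction false if $v(x)\ge6\epsilon$. Let $m^*$ be the minimizer of $\psi$ of least norm. By (9), a false reduction requires $|b^Tm^*|<\omega|m^*|_B$.

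The ratio $b^Tm^*/|m^*|_B$ is distributed as one coordinate of $\zeta$. Such a coordinate lies in $(-\omega,\omega)$ with probability at most $\omega\sqrt N$. Hence, given the past, an iteration ends in a false reduction with probability at most $\theta/(16N)$.

Let $T$ be the number of iterations needed, truncated at an arbitrary integer, and let $F$ count the false reductions among them. Then $\mathrm EF\le\theta\,\mathrm ET/(16N)$. There are at most $J_0=\lceil14\ln(\Delta/\eta)\rceil$ other reductions. Taking expectations in (16), we obtain

$$\theta\,\mathrm ET\le18N\ln\chi+8NJ_0+\theta\,\mathrm ET/2 .$$

Thus $\mathrm ET=O(N\Lambda K)$, and the truncation can be removed by monotone convergence. Since $|b|_H=1$, each iteration contains $O(N^2\Lambda^4)$ null steps. Lemma 3.4 gives the bound on evaluations. ∎

**Subgradient start.** Suppose that a number $R\ge\operatorname{diam}\mathcal L$ is known. At Step 1, use the list consisting of $g$ alone. At Step 3, discard the aggregate when $|\tilde g|\le\epsilon/R$ in the Euclidean norm.

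Every aggregate is now a positive multiple of a convex combination of subgradients. This is the variant closest to Ref. 4.

**Theorem 4.2.** *Under the assumptions of Theorem 3.1, let $B_1=I$ and $\epsilon_1=1$. Suppose that $\chi$ also bounds $R$ and a Lipschitz constant of $f$ on $\mathcal L$. Then the method with subgradient start satisfies (1), and it reaches $\ell-f^*\le\eta$ within $O(N^3\Lambda^6K^2)$ evaluations.*

**Proof.** If $v(x)\ge6\epsilon$, then (9) gives

$$-\tilde g^Tm^*\ge-g^Tm^*\ge v(x)\ge6\epsilon .$$

Since $|m^*|\le R$, the aggregate cannot be discarded. Thus Lemma 2.3 remains valid. So do (1) and the bounds $J=O(K)$ and $k=O(N\Lambda K)$ in the proof of Theorem 3.1.

Only reductions and centering moves decrease $\epsilon$. During these iterations, therefore,

$$\epsilon\ge\epsilon_{\min}=2^{-J}(1-2\delta)^{2k},\qquad \ln(1/\epsilon_{\min})=O(K).$$

The body $M$ contains the ball of radius $\epsilon/\chi$. Hence $|u|\le4\chi$ in every update, by Lemma 2.1, and (2) gives

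$$\|B\|\le1+64\chi^2k/\epsilon_{\min}.$$

An aggregation begins with $|\tilde g|_H\le36\sqrt\epsilon$, and $|\tilde g|\le\|B\|^{1/2}|\tilde g|_H$. By Lemma 2.2, it ends after $O(\rho_0^2(K+\Lambda))=O(N^2\Lambda^4K)$ null steps. Apply Lemma 3.4. ∎

**Smooth functions.** If $f$ is continuously differentiable, the combination of two pairs can be avoided. Since $\varphi$ is continuous, bisection of $[t,2t]$ finds a stepsize $t'$ with $\epsilon/4\le\varphi(t')\le\epsilon$. Return this stepsize with $\lambda=0$. The proof of Lemma 2.1 is unchanged, because it does not use $u_2$ in this case.

If $\psi'$ has Lipschitz constant $L$ on the ray, the bisection adds at most $1+\log_2\max[1,\,4L|td|^2/\epsilon]$ evaluations to a search. For convex $f$, the iteration bound (1) then holds with every update made from a step and the corresponding difference of gradients.

## 5. Examples

**Example 5.1.** For nondifferentiable functions, a single secant pair need not satisfy (4). Let

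$$f(y)=\max[0,\,L(|y|-1)],\qquad x=0,\qquad L>\epsilon .$$

A secant pair ending at a point of differentiability has either $s^Tu=0$ or $s^Tu>L$. Only a step to the kink, with a suitable subgradient there, has $s^Tu$ between $\epsilon/4$ and $\epsilon$. Step (ii) of the line search provides a substitute for this pair without locating the kink. This is why the bounds of Section 3 are independent of the steepness of $f$.

**Example 5.2.** Consider the semidefinite program of minimizing $c^Ty$ subject to $\lambda_{\max}(\mathcal A(y))\le0$, where $\mathcal A$ is an affine symmetric matrix function. Suppose that the solution set is nonempty and bounded, and that $x_1$ is strictly feasible. For every sufficiently large $r$, the function

$$f(y)=c^Ty+r\max[0,\lambda_{\max}(\mathcal A(y))]$$

is an exact penalty function with bounded level sets. A further increase of $r$ can only shrink $\mathcal L$, and it changes neither $f^*$ nor the values of $f$ near $x_1$. The same $\chi$ and $\Delta$ therefore serve for all larger $r$.

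By Theorem 3.1, Algorithm 2.1 minimizes this penalty function to accuracy $\eta$ with $O(N\Lambda K)$ BFGS updates and polynomially many eigenvector computations. Neither strict complementarity nor uniqueness of the solution is needed.

No numerical experiments are reported. The constants of Section 2 were chosen to simplify the proofs and are too conservative for computation. We do not know whether a polynomial bound can hold when a BFGS update is made in every null step as well.
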